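\documentclass{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[titletoc,title]{appendix}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Energy Minimization by Spiking Neural Networks:\\
Convergence Theory for Symmetric Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analog neural network with symmetric weights descends an energy function. We prove the corresponding theorem for non-leaky integrate-and-fire neurons with exponential synapses, allowing weights of either sign and non-convex energies. Every such network has an explicit Lyapunov function. Its spike rates stay bounded and converge to the set of analog fixed points, for all inputs and initial states, exactly when the matrix of the energy is strictly copositive. For generic inputs the spike counts are then $ta^*+O(1)$ for a single fixed point $a^*$. At high input gain, $a^*$ is a local minimum for almost every initial state. For sparse coding with a unique solution, we obtain a proof of the inter-spike assumption on which the convergence theorem of Tang, Lin and Davies rests, and of the spike count formula they observed. Without symmetry the assumption is false: we give five inhibitory neurons whose rates do not converge although their analog model converges from every starting point.
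\end{abstract}

\section{Introduction}

Recurrent spiking networks are usually designed by analogy. One finds an analog network whose equilibria solve the problem at hand, replaces each unit by an integrate-and-fire neuron, and reads the answer from the spike rates. The first step rests on a general theory: with symmetric weights an analog network descends an energy, convex or not~\cite{CG,Hopfield,HSS}. The second step is much less understood.

Tang, Lin and Davies~\cite{TLD} justified it for the spiking version (S-LCA)~\cite{Shapero} of the analog Locally Competitive Algorithm (A-LCA)~\cite{Rozell}. They showed that the spike rates converge to the solution of a constrained LASSO problem when the weights are inhibitory and the solution is unique. Their proof depends on a hypothesis about the trajectory itself, which they left unproved.

\medskip\noindent
\textbf{Inter-spike assumption} (\cite[Assumption 1]{TLD}). \emph{The intervals between consecutive spikes of each neuron are bounded.}
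\medskip

The hypothesis hides a real difference between the two kinds of network. An analog unit soon forgets past inhibition. An integrate-and-fire neuron stores it as a negative potential, a debt that must be repaid before the neuron fires again. If debts grow in proportion to the elapsed time, the spike rates need not approach any analog equilibrium.

This paper shows that symmetry of the weights controls these debts, and that stability of the analog model does not. The result is a spiking counterpart of the analog theory. It consists of a Lyapunov function (Theorem~\ref{thm:lyap}), a necessary and sufficient condition for convergence (Theorem~\ref{thm:conv}), a count of the spikes with bounded error (Theorem~\ref{thm:count}), and an identification of the attractors with the local minima (Theorem~\ref{thm:min}). None of these requires convexity, weak coupling or a sign condition on the weights.

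Section~\ref{sec:analog} recalls the analog setting. Section~\ref{sec:spiking} derives the Lyapunov function and states the main theorems. Section~\ref{sec:examples} treats a non-convex example, delayed and clocked networks, and the asymmetric counterexample. Section~\ref{sec:discussion} discusses earlier work. The longer proofs are in the appendices.

\section{Energy Minimization by Analog Networks}\label{sec:analog}

Let $W=(w_{ij})$ be a real $N\times N$ matrix with zero diagonal, where a positive $w_{ij}$ means that neuron $j$ inhibits neuron $i$. Let $b\in\R^N$ be the input and $\lambda\ge0$ the bias, and put
\[
R=I+W,\qquad c=b-\lambda\one .
\]
We write $x^\pm=\max(\pm x,0)$ componentwise and $\|\cdot\|$ for the Euclidean norm. The analog network is
\begin{equation}\label{eq:analog}
\dot u=b-u-W\,T_\lambda(u),\qquad T_\lambda(u)=(u-\lambda\one)^+ .
\end{equation}
The outputs $a=T_\lambda(u)$ at its equilibria form the set of \emph{fixed points}
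\[
\cF=\{a\in\R^N \mid a\ge0,\ Ra-c\ge0,\ \ip{a}{Ra-c}=0\}.
\]
Except in Section~\ref{sec:asym}, Appendix~\ref{app:five} and one remark in Section~\ref{sec:discussion}, $W$ is symmetric. Then $\cF$ is the set of KKT points on the non-negative orthant of the energy
\[
E(a)=\tfrac12a^TRa-c^Ta .
\]
The matrix $R$ is \emph{strictly copositive} if $x^TRx>0$ for all non-zero $x\ge0$. This holds for every inhibitory network and for every positive definite $R$. Hahnloser, Seung and Slotine~\cite{HSS} showed that it is the exact condition for global convergence, for all inputs, of the rate form $\dot a=-a+(c-Wa)^+$ of the analog network.

Sparse coding is a convex special case. Given a dictionary $\Phi$ with unit columns $\phi_i$ and a signal $s$, take $R=\Phi^T\Phi$ and $b=\Phi^Ts$. Then $\cF$ is the solution set of the constrained LASSO (CLASSO) problem
\begin{equation}\label{eq:classo}
\min_{a\ge0}\ \tfrac12\|s-\Phi a\|^2+\lambda\|a\|_1,
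\end{equation}
whose objective differs from $E$ by a constant.

For $a^*\in\cF$, let $\cA$ be its support and let $g^*=Ra^*-c$. Call $a^*$ \emph{regular} if it is isolated in $\cF$ and $R_{\cA\cA}$ is invertible. Call it \emph{non-degenerate} if $R_{\cA\cA}$ is invertible and $g_i^*>0$ for all $i\notin\cA$. An empty matrix counts as positive definite.

\begin{proposition}\label{prop:fixed}
\begin{enumerate}
\item $E$ takes finitely many values on $\cF$.
\item A non-degenerate fixed point is regular. It is a local minimum of $E$ on the orthant if and only if $R_{\cA\cA}$ is positive definite.
\item If $c$ lies outside a finite union of hyperplanes determined by $W$, then $\cF$ is finite and all its points are non-degenerate. We call such $c$ \emph{generic}.
\item A unique solution of \eqref{eq:classo} is regular.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) On $\cF$ we have $E(a)=-\frac12c^Ta$. If $a,a'\in\cF$ have the same support, then $c^Ta=a^TRa'=c^Ta'$.

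(2) Nearby fixed points have support $\cA$, so they solve the same invertible linear system. The second statement is the usual second-order test.

(3) We have $c=\sum_{i\in\cA}a_i^*R\mathbf e_i-\sum_{i\notin\cA}g_i^*\mathbf e_i$, where the $\mathbf e_i$ are the coordinate vectors. The $N$ vectors used here have determinant $\pm\det R_{\cA\cA}$. A degenerate fixed point therefore places $c$ in one of finitely many proper subspaces. There is at most one non-degenerate fixed point for each support.

(4) If $d$ is supported on $\cA$ and $(Rd)_\cA=0$, then $\Phi d=0$. Hence $a^*+\epsilon d\in\cF$ for small $\epsilon$, and $d=0$.
\end{proof}

\section{Energy Minimization by Spiking Networks}\label{sec:spiking}

We use the model of~\cite{TLD}. Neuron $i$ has a soma current $\mu_i$, a potential $v_i$, and a spike train $\sigma_i$, which is a sum of Dirac masses. In terms of the net current $y=\mu-\lambda\one$,
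\begin{equation}\label{eq:snn}
\dot y=c-y-W\sigma,\qquad \dot v=y-\sigma .
\end{equation}
Neuron $i$ fires when $v_i$ reaches $1$, and this resets $v_i$ to $0$. Neurons that reach the threshold together fire together. An \emph{initial state} is any pair $(v(0),y(0))$ with all $v_i(0)<1$; the choice in~\cite{TLD} is $y(0)=c$. Trajectories are right-continuous. Let $n_i(t)$ be the number of spikes of neuron $i$ in $(0,t]$. The spike rate is $a(t)=n(t)/t$, which we consider for $t\ge1$.

Since $n_i(t)\le1+\int_0^t|y_i|$ and $\|y(t)\|\le C(1+\|n(t)\|_1)$, Gronwall's inequality shows that spikes do not accumulate in finite time. The trajectory thus exists for all $t\ge0$.

\subsection{A Lyapunov function}

Put $\tau=t+1$ and $h=v(0)+y(0)-c$. Adding the two equations in \eqref{eq:snn} and integrating gives the conservation law
\begin{equation}\label{eq:cons}
z:=v+y=h+\tau c-Rn .
\end{equation}
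Next we replace the staircase $n$ by a continuous function. Let $U=v+n=v(0)+\int_0^ty$ be the potential without resets, and define
\[
m_i(t)=\max_{0\le t'\le t}U_i(t')^+,\qquad q=m-U,\qquad \theta=m-n .
\]
The $k$-th spike of neuron $i$ occurs when $U_i$ first reaches $k$. So $n=\lfloor m\rfloor$ and $\theta\in[0,1)^N$. The vector $q\ge0$ is the debt. Both $m$ and $q$ are locally Lipschitz, and for almost every $t$,
\begin{equation}\label{eq:compl}
\dot m_i\ge0,\qquad \dot m_iq_i=0,\qquad \dot m_i\dot q_i=0 .
\end{equation}
Indeed, $m_i$ is locally constant where $q_i>0$, and $q_i$ is at a minimum where $q_i=0$. Substituting $U=m-q$ and $y=\dot m-\dot q$ in \eqref{eq:cons} gives
\begin{equation}\label{eq:key}
Rm-\tau c=q+\dot q-\dot m+h+W\theta .
\end{equation}

\begin{theorem}[Lyapunov function]\label{thm:lyap}
Let $W$ be symmetric. Put $x=m/\tau$, $P=\ip mq$ and $\omega=\max_{\vartheta\in[0,1]^N}\|h^++W\vartheta\|$, and define
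\[
L=E(x)+\frac{\|x\|^2+2\ip{h^-}{x}+\omega^2}{2\tau}+\frac{P}{\tau^3}.
\]
Along every trajectory $L$ is locally Lipschitz, $L\ge E(x)$, and almost everywhere
\[
\dot L\le-\frac12\|\dot x\|^2-\frac{\|x\|^2}{2\tau^2}-\frac{P}{\tau^3}\le0 .
\]
\end{theorem}

\begin{proof}
The left side of \eqref{eq:key} is $\tau\nabla E(x)$, so
\[
\frac{d}{dt}E(x)=\frac1\tau\ip{q+\dot q-\dot m-h^-+h^++W\theta}{\dot x}.
\]
We have $\dot x=(\dot m-x)/\tau$, and $\dot P=\ip m{\dot q}$ by \eqref{eq:compl}. Using \eqref{eq:compl} again in the first line,
\begin{align*}
\frac1\tau\ip{q+\dot q}{\dot x}&=-\frac{P+\dot P}{\tau^3}
 =-\frac d{dt}\frac P{\tau^3}-\frac P{\tau^3}-\frac{3P}{\tau^4},\\
-\frac1\tau\ip{\dot m}{\dot x}&=-\|\dot x\|^2-\frac d{dt}\frac{\|x\|^2}{2\tau}-\frac{\|x\|^2}{2\tau^2},\\
-\frac1\tau\ip{h^-}{\dot x}&=-\frac d{dt}\frac{\ip{h^-}x}{\tau}-\frac{\ip{h^-}x}{\tau^2},\\
\frac1\tau\ip{h^++W\theta}{\dot x}&\le\frac12\|\dot x\|^2-\frac d{dt}\frac{\omega^2}{2\tau}.
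\end{align*}
Add the four lines and use $x\ge0$ and $P\ge0$.
\end{proof}

The vector $x$ is the spike rate with fractional spikes included. Along any sequence of times tending to infinity on which $a$ is bounded, $x-a\to0$.

\subsection{Convergence and spike counts}

\begin{theorem}[Convergence]\label{thm:conv}
For symmetric $W$ the following are equivalent.
\begin{enumerate}
\item $R$ is strictly copositive.
\item For every input and initial state, the soma currents are bounded.
\item For every input and initial state, $a(t)$ is bounded and all its limit points as $t\to\infty$ lie in $\cF$.
\end{enumerate}
\end{theorem}

The spiking and analog networks thus have the same stability boundary, however strong the individual synapses are. The next theorem answers a question raised in~\cite[Section 4.1]{TLD}, namely how many spikes the network fires.

\begin{theorem}[Spike counts]\label{thm:count}
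Let $W$ be symmetric and consider a trajectory with bounded currents. If $a(t)$ has a regular fixed point $a^*$ as a limit point, then
\begin{equation}\label{eq:count}
\sup_{t\ge0}\|n(t)-ta^*\|<\infty .
\end{equation}
In particular, if $R$ is strictly copositive and $c$ is generic, then for \emph{every} initial state \eqref{eq:count} holds for some $a^*\in\cF$.
\end{theorem}

Both theorems are proved in Appendices~\ref{app:currents} and~\ref{app:counts}. Equation~\eqref{eq:count} has three immediate consequences.
\begin{itemize}
\item The rates satisfy $a(t)=a^*+O(1/t)$. Integer counts allow no better order when $a^*\ne0$.
\item A neuron with $a_i^*=0$ fires finitely often, and a neuron with $a^*_i>0$ has bounded inter-spike intervals. So the inter-spike assumption holds.
\item The exponential read-out, for which~\cite{TLD} had no guarantee, satisfies
$T^{-1}\int_0^te^{-(t-t')/T}\sigma(t')\,dt'=(1-e^{-t/T})a^*+O(1/T)$ uniformly in $t$. This follows by integration by parts.
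\end{itemize}

For sparse coding we obtain the approximation observed in~\cite[Equation 10]{TLD}, with an error that stays bounded for all time. The proof is in Appendix~\ref{app:classo}.

\begin{corollary}\label{cor:classo}
Suppose \eqref{eq:classo} has a unique solution $a^*$, and either $\lambda>0$ or $\Phi\ge0$. Then every S-LCA trajectory has bounded currents and satisfies \eqref{eq:count}, and hence the inter-spike assumption. Moreover, for every solution $u$ of \eqref{eq:analog},
\[
\sup_{t\ge0}\Big\|\int_0^t\sigma-\int_0^tT_\lambda(u)\Big\|<\infty .
\]
\end{corollary}

\subsection{Which fixed point is reached}

A non-convex energy has saddle points as well as minima, and spike timing could conceivably lock a network onto a saddle. We exclude this when the neurons fire quickly compared with the synaptic decay. Multiplying $c$ by a gain $\kappa>0$ multiplies every fixed point by $\kappa$ and leaves the optimization problem otherwise unchanged.

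\begin{theorem}[Local minima]\label{thm:min}
Let $W$ be symmetric, $R$ strictly copositive and $c$ generic. There is $\kappa_0=\kappa_0(W,c)$ such that the following holds for the network with input $\kappa c$, $\kappa\ge\kappa_0$. For $a^*\in\cF$, the set of initial states with $a(t)\to\kappa a^*$ has positive Lebesgue measure in $\R^{2N}$ if and only if $a^*$ is a local minimum of $E$ on the orthant. Hence, for almost every initial state, $n(t)=\kappa ta^*+O(1)$ for a local minimum $a^*$.
\end{theorem}

The gain is fixed and finite, and $\kappa_0$ does not depend on the initial state. The proof is in Appendix~\ref{app:saddle}.

\section{Examples and Variants}\label{sec:examples}

\subsection{A non-convex problem}

Let $W$ be $w$ times the adjacency matrix of a graph, with $w>1$, and let $c=\one$. For each support $\cA$, the quantities $\det R_{\cA\cA}$ and $g^*_i=R_{i\cA}R_{\cA\cA}^{-1}\one-1$, $i\notin\cA$, are rational functions of $w$ that do not vanish at $w=0$. So for all but finitely many $w$ every fixed point is non-degenerate, which is the only property of generic inputs that our proofs use. The matrix $R_{\cA\cA}$ is positive definite exactly when $\cA$ is an independent set, and then $g^*\ge0$ says that $\cA$ is maximal. By Theorem~\ref{thm:min}, at high gain and from almost every initial state, the neurons that keep firing form a maximal independent set.

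\subsection{Delays and clocks}

For inhibitory networks, convergence does not depend on the shape of the synapse. Suppose each spike of neuron $j$ withdraws a total charge $w_{ij}$ from neuron $i$, spread over later times according to a probability distribution $\alpha_{ij}$ with finite mean. The distributions $\alpha_{ij}$ and $\alpha_{ji}$ may differ. In the \emph{delayed} network the $\alpha_{ij}$ have densities and $y_i=c_i-\sum_jw_{ij}\,\alpha_{ij}*\sigma_j$. In the \emph{clocked} network time advances in steps $\Delta t$ with $\max_ic_i\Delta t\le1$. At each step $v_i$ gains $c_i\Delta t$ and loses the charge due at that step. If then $v_i\ge1$, the neuron fires and $1$ is subtracted from $v_i$.

\begin{proposition}\label{prop:delay}
Let $W\ge0$ be symmetric. In the delayed and the clocked network, $a(t)$ is bounded and its limit points lie in $\cF$. If one of them is regular, then \eqref{eq:count} holds.
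\end{proposition}

The proof is in Appendix~\ref{app:counts}. The simulations in~\cite{TLD} reach an accuracy plateau that depends on the step size. Proposition~\ref{prop:delay} shows that late spikes alone cause no plateau, provided the simulation conserves charge.

\subsection{A network without symmetry}\label{sec:asym}

The appendix of~\cite{TLD} states the inter-spike assumption for arbitrary inhibitory weights. In that generality it is false, even if the analog network converges globally.

\begin{theorem}\label{thm:five}
Let $N=5$ and $c=\one$, and let the non-zero weights be
\[
w_{21}=w_{32}=w_{15}=3,\qquad w_{43}=\tfrac1{50},\qquad w_{45}=\tfrac{49}{50},\qquad w_{54}=1 .
\]
The analog network \eqref{eq:analog} has one equilibrium, and all its solutions converge to it. Start the spiking network from $y(0)=c$ and $v(0)=(-M,0,0,0,0)$, with $M$ sufficiently large. Then neurons $1$, $2$ and $3$ fire infinitely often with unbounded inter-spike intervals, and $a(t)$ does not converge.
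\end{theorem}

Neurons $4$ and $5$ relay the output of neuron $3$ back to neuron $1$. In the analog network the relay is a slow filter that stabilizes the loop. In the spiking network, debts travel around the loop and double at each step, so they outlast any fixed filter. The proof is in Appendix~\ref{app:five}.

\section{Discussion}\label{sec:discussion}

The closest work is~\cite{TLD}, whose convergence theorem is made unconditional by Corollary~\ref{cor:classo}. Du et al.~\cite{Du} admit excitatory weights by using neuron models with limited firing rates, and Zhang et al.~\cite{Zhang} adapt the network to non-convex penalties. For instantaneous synapses and convex problems, Hu et al.~\cite{Hu} and Chou, Chung and Lu~\cite{CCL} obtain rates of convergence. The variable $z$ in \eqref{eq:cons} evolves like the potential in those models, and the view of a spike as a descent step comes from Barrett, Den\`eve and Machens~\cite{BDM}. For general weights, Xiao et al.~\cite{Xiao} prove convergence when $\|W\|_2<1$ under a boundedness hypothesis on the trajectory. Oh and Lee~\cite{Oh} work with an $\ell_\infty$ contraction condition and point out the role of charge debt. Hopfield and Herz~\cite{HH} found Lyapunov functions for special integrate-and-fire networks. Stochastic networks with instantaneous inhibition have been studied through fluid limits~\cite{KMR,Prasolov}. We know of no earlier result that gives the exact stability condition, or the attractors, of the model \eqref{eq:snn}.

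Several of our tools are borrowed. The pair $(m,q)$ is Skorokhod's reflection of $U$. Lemma~\ref{lem:limit} follows the argument of Monderer and Shapley~\cite{MS} for fictitious play. Bounds of the type \eqref{eq:count} are known in convex and monotone settings, from the perceptron cycling theorem~\cite{BL} to the recent work of Harks~\cite{Harks}; here $R$ may be indefinite and $a^*$ may be a saddle. Appendix~\ref{app:saddle} combines averaging for slow synapses~\cite{Ermentrout} with the standard invariant cone argument. The growing cycle in Theorem~\ref{thm:five} is the spiral of Bernard and El Kharroubi~\cite{BEK,BDH}. The relay that hides it from the analog network is our addition.

The proof of Lemma~\ref{lem:bounded} also works when $\Lambda R$ is symmetric and strictly copositive for a positive diagonal $\Lambda$: one uses the quadratic form of $\Lambda R$ in place of that of $R$. This covers the feedback network of Lin and Tang~\cite{LT} with consistent weights and unit non-negative atoms. At feedback strength $0<\gamma<1$ its form is $\|\Phi a-a'\|^2+(\gamma^{-1}-1)\|a'\|^2$, where $a'$ holds the rates of the input neurons. This form is strictly copositive, so the currents are bounded, which was observed but not proved in~\cite{LT}.

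Three questions remain. When no limit point is regular, we prove convergence only to the set $\cF$. We do not know whether Theorem~\ref{thm:min} holds at every gain. Finally, the constant in \eqref{eq:count} depends on the trajectory, and we have not estimated it.

\appendix
\appendixpage

\section{Bounds on the Soma Currents}\label{app:currents}

\begin{lemma}\label{lem:bounded}
If $R$ is symmetric and strictly copositive, then $y$ is bounded along every trajectory.
\end{lemma}

\begin{proof}
Choose $\gamma>0$ with $x^TRx\ge\gamma\|x\|_1^2$ for all $x\ge0$. If neuron $i$ fires at time $t$, then $v_i$ reaches $1$ from below, so $y_i(t-)\ge0$ and
\begin{equation}\label{eq:fire}
z_i(t-)\ge1 .
\end{equation}
Fix $t_0\ge0$ and $T\ge1$, and put $\Delta(t)=n(t)-n(t_0)$. We have $z_i(t_0)\le1+y_i(t_0)$. So if $i$ fires at $t\in(t_0,t_0+T]$, then \eqref{eq:cons} and \eqref{eq:fire} give
\[
(R\Delta(t-))_i=z_i(t_0)-z_i(t-)+c_i(t-t_0)\le\|y(t_0)\|_\infty+T\|c\|_\infty .
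\]
When a set $S$ of neurons fires at $t$, the quantity $\frac12\Delta^TR\Delta$ increases by
\[
\one_S^TR\Delta(t-)+\tfrac12\one_S^TR\one_S\le|S|\big(\|y(t_0)\|_\infty+T\|c\|_\infty+\|R\|_2\big).
\]
Let $K$ be the number of spikes in $(t_0,t_0+T]$. Summing over them and using $\Delta^TR\Delta\ge\gamma K^2$ at the final time, we get
\[
K\le\frac2\gamma\big(\|y(t_0)\|_\infty+T\|c\|_\infty+\|R\|_2\big).
\]

Put $Y=\|y-c\|_\infty$. By \eqref{eq:snn}, both the supremum and the integral of $Y$ over $[t_0,t_0+T]$ are at most
\[
Y(t_0)+K\max_{i,j}|w_{ij}|\le C_0\,(Y(t_0)+T),
\]
where $C_0\ge1$ is independent of $t_0$ and $T$. Take $T=4C_0$. The bound on the integral gives a time $t_1\in[t_0+T/2,t_0+T]$ with $Y(t_1)\le\frac12Y(t_0)+2C_0$. Iterating, we obtain times $t_k\to\infty$, at most $T$ apart, along which $Y$ is bounded. The bound on the supremum controls $Y$ between them.
\end{proof}

\section{Spike Rates and Spike Counts}\label{app:counts}

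Put $g(t)=Rn(t)-tc$. Call the counts \emph{balanced} if there is $B$ such that, for all integers $k\ge0$ and all $i$,
\begin{equation}\label{eq:balanced}
\|n(k+1)-n(k)\|_1\le B,\qquad g_i(k)\ge-B,\qquad g_i(k)\le B\ \text{ if }n_i(k+1)>n_i(k).
\end{equation}
The counts are balanced whenever the number of spikes per unit time is bounded and $g=-v+O(1)$. Indeed, $v_i\le1$ always, $v_i\ge0$ just after a spike of $i$, and $g$ changes by $O(1)$ in unit time. By \eqref{eq:cons}, bounded currents therefore imply balanced counts.

\begin{lemma}\label{lem:limit}
If $R$ is symmetric and the counts are balanced, then $a(t)$ is bounded and its limit points form a connected subset of $\cF$.
\end{lemma}

\begin{proof}
It suffices to consider integer times. We have $\|a(k)\|_1\le B$ and $\nabla E(a(k))=g(k)/k$. With $d=n(k+1)-n(k)$, we also have $a(k+1)-a(k)=(d-a(k))/(k+1)$. Put $H(k)=\ip{a(k)}{\nabla E(a(k))^+}\ge0$. By \eqref{eq:balanced}, $\ip{g(k)}d\le B^2$ and $\ip{g(k)}{a(k)}\ge kH(k)-B^2$. Hence
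\[
E(a(k+1))-E(a(k))\le-\frac{H(k)}{k+1}+\frac C{k^2},
\]
and so $\sum H(k)/k<\infty$.

Moreover $|H(k+1)-H(k)|\le C/k$. If $H(k)\ge\epsilon$, then $H\ge\epsilon/2$ on $[k,(1+\epsilon/2C)k]$, and this range contributes an amount bounded away from zero to the sum. Thus $H(k)\to0$. Since $\nabla E(a(k))\ge-(B/k)\one$, every limit point lies in $\cF$. The limit set of a bounded sequence whose steps tend to zero is connected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Lemmas~\ref{lem:bounded} and~\ref{lem:limit} give (1)$\Rightarrow$(2)$\Rightarrow$(3). Suppose (1) fails. Let $\xi$ minimize $\xi^TR\xi$ on the unit simplex, and let $S$ be its support. Then $(R\xi)_i=\xi^TR\xi\le0$ for $i\in S$. Take $c=y(0)=\one$.

First run the subnetwork $S$ alone, from $v(0)=0$. The inner product of \eqref{eq:key} with $\xi$ gives $\ip\xi{\dot m}\ge\tau+\ip\xi{q+\dot q}-C$. Since $q\ge0$ and $q(0)=0$, it follows that $\ip\xi{m(t)}\ge t^2/2-Ct$. So $\|x\|/\tau$ is eventually bounded away from zero, and Theorem~\ref{thm:lyap} gives $L\to-\infty$ for the subnetwork.

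Now run the full network, with $v_i(0)=0$ on $S$ and $v_i(0)=-M$ elsewhere. Given $t_1$, take $M$ so large that $U_i<0$ on $[0,t_1]$ for all $i\notin S$. On this interval $m$ vanishes outside $S$ and agrees with the subnetwork on $S$. Also $h^+=0$ and $\ip{h^-}x=0$. The two Lyapunov functions therefore differ only through $\omega$, by an amount bounded independently of $M$ and $t_1$.

By Proposition~\ref{prop:fixed}(1), we can choose $t_1$ and then $M$ so that $L(t_1)$ is below every value of $E$ on $\cF$. Since $E(x(t))\le L(t_1)$ for $t\ge t_1$, the rate $a(t)$ has no limit point in $\cF$. So (3) fails.
\end{proof}

\begin{lemma}\label{lem:count}
If $R$ is symmetric, the counts are balanced and $a(t)$ has a regular limit point $a^*$, then \eqref{eq:count} holds.
\end{lemma}

\begin{proof}
Since $a^*$ is isolated, Lemma~\ref{lem:limit} gives $a(t)\to a^*$, and so $g(k)/k\to g^*$. Let $\cZ=\{i\mid g^*_i=0\}$, and let $\cD$ be the set of neurons outside $\cA$ that fire infinitely often. By \eqref{eq:balanced}, $\cA\cup\cD\subset\cZ$.

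Let $e(k)$ equal $n(k)-ka^*$ on $\cA\cup\cD$ and zero elsewhere. The omitted coordinates are bounded, so it suffices to bound $e$. We know that $e(k)=o(k)$ and $e_\cD=n_\cD\ge0$. Put $f=Re$, so that $f_i=g_i+O(1)$ for $i\in\cZ$. After enlarging $B$, we have $f_i(k)\ge-B$ for $i\in\cZ$, and $f_i(k)\le B$ if $i\in\cA\cup\cD$ fires in $(k,k+1]$.

Let $V=\frac12e^TRe$, and choose $\eta>0$ with $a_i^*\ge\eta$ on $\cA$. The increments of $e$ are bounded, so
\[
V(k+1)-V(k)\le C-\ip{a^*}{f(k)}\le C'-\eta\|f_\cA(k)\|_1 .
\]
Call $k$ \emph{calm} if $\|f_\cA(k)\|_1\le C_1$, where $C_1\ge1$ is so large that
\begin{equation}\label{eq:drop}
V(k+1)-V(k)\le-\tfrac\eta2\|f_\cA(k)\|_1\le-1\qquad\text{whenever $k$ is not calm.}
\end{equation}

\emph{Step 1: there are infinitely many calm times.} Otherwise $V\to-\infty$, and for all large $k$,
\[
2|V|=-\ip{e_\cA}{f_\cA}-\ip{e_\cD}{f_\cD}\le(1+B)\,\|e\|_1\|f_\cA\|_1 .
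\]
Since $e(k)=o(k)$, \eqref{eq:drop} then gives $|V(k+1)|\ge(1+3/k)|V(k)|$ for all large $k$. So $|V|$ grows at least like $k^3$, contradicting $V=o(k^2)$.

\emph{Step 2: $\cD$ is empty.} Completing the square gives
\[
V=\tfrac12f_\cA^TR_{\cA\cA}^{-1}f_\cA+Q(n_\cD)
\]
for a quadratic form $Q$. Thus $V=Q(n_\cD)+O(1)$ at calm times. From one calm time to the next, $V$ increases by at most $C'$, so $Q(n_\cD)$ increases by at most a constant. But $Q(n_\cD)$ does not change at all unless a neuron of $\cD$ fires. Hence $V\le C(1+\|n_\cD\|_1)$ at all calm times.

Suppose $\cD\ne\emptyset$, so that $\|n_\cD\|_1\to\infty$. Since $e_\cA=R_{\cA\cA}^{-1}(f_\cA-R_{\cA\cD}n_\cD)$, the vectors $e/\|n_\cD\|_1$ are bounded along calm times. Let $d$ be a limit point. It is non-zero, it is supported on $\cA\cup\cD$, and
\[
d_\cD\ge0,\qquad(Rd)_\cA=0,\qquad(Rd)_\cZ\ge0,\qquad d^TRd\le0 .
\]
The first three relations give $d^TRd\ge0$, so $d^TRd=0$. For small $\epsilon>0$, the vectors $a^*+\epsilon d$ and $g^*+\epsilon Rd$ are therefore non-negative and orthogonal. So $a^*+\epsilon d\in\cF$, which contradicts the isolation of $a^*$.

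\emph{Step 3: $e$ is bounded.} Now $e_\cA=R_{\cA\cA}^{-1}f_\cA$, so $e$ and $V$ are bounded at calm times. By \eqref{eq:drop}, the gaps between consecutive calm times are bounded. Since $e$ has bounded increments, it is bounded.
\end{proof}

Theorem~\ref{thm:count} follows from Lemma~\ref{lem:count}, Theorem~\ref{thm:conv} and Proposition~\ref{prop:fixed}.

\begin{proof}[Proof of Proposition~\ref{prop:delay}]
The number of spikes per unit time is bounded, because $y\le c$ in the delayed network and there is at most one spike per neuron and step in the clocked one. Up to $O(1)$, $v_i(t)+g_i(t)$ equals the charge not yet withdrawn,
\[
\sum_jw_{ij}\sum_{t_{j,k}\le t}\alpha_{ij}\big((t-t_{j,k},\infty)\big),
\]
where the $t_{j,k}$ are the spike times of $j$. This is bounded, because the tails of the $\alpha_{ij}$ are non-increasing and integrable. In the clocked network, $c_i\Delta t\le1$ ensures by induction that $v_i<1$ after every step. So the counts are balanced, and Lemmas~\ref{lem:limit} and~\ref{lem:count} apply.
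\end{proof}

\section{Spiking Networks and Sparse Coding}\label{app:classo}

\begin{proof}[Proof of Corollary~\ref{cor:classo}]
\emph{The spiking network.} By Lemma~\ref{lem:limit}, Proposition~\ref{prop:fixed}(4) and Theorem~\ref{thm:count}, it suffices to bound the currents. If $\Phi\ge0$, Lemma~\ref{lem:bounded} does so. Assume instead that $\lambda>0$.

Then $E$ is coercive on the orthant. By Theorem~\ref{thm:lyap}, $x$ is bounded, $L$ converges and $\int P/\tau^3<\infty$. Equation~\eqref{eq:key} gives $q+\dot q=\dot m+O(\tau)$, so $q=O(\tau)$ and $P=O(\tau^2)$. Hence $L-E(x)\to0$, and $E(x)$ converges. By convexity, \eqref{eq:key} and $\ip m{\dot m}\ge0$,
\[
\tau^2\big(E(x)-E(a^*)\big)\le\ip{Rm-\tau c}{m-\tau a^*}
\le P+\dot P-\tau\ip{a^*}{q+\dot q}+\tau\ip{a^*}{\dot m}+O(\tau).
\]
Integrate over $[0,T]$. The first term on the right contributes $o(T^3)$. The third contributes at most $\ip{a^*}{q(0)}$, by integration by parts and $\tau\ge1$. The others contribute $O(T^2)$. So $E(x)\to E(a^*)$.

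Since $E(x)-E(a^*)\ge\frac12\|\Phi(x-a^*)\|^2$, we get $Rx\to Ra^*$, and then $z/\tau\to-g^*$ by \eqref{eq:cons}. By \eqref{eq:fire}, neurons with $g_i^*>0$ eventually stop firing. All other neurons satisfy $\ip{\phi_i}{s-\Phi a^*}=\lambda>0$. No non-trivial non-negative combination of their atoms vanishes, so their Gram matrix is strictly copositive. Apply Lemma~\ref{lem:bounded} to this subnetwork after the last outside spike. Its neurons fire boundedly often per unit time, so all currents are bounded.

\emph{The analog network.} Put $y=u-\lambda\one$ and $d=y^+-a^*$, and let
\[
\Psi=\tfrac12\|y^+\|^2-\ip{a^*}y+\tfrac12\|a^*\|^2=\tfrac12\|d\|^2+\ip{a^*}{y^-}.
\]
Equation~\eqref{eq:analog} reads $\dot y=y^--g^*-Rd$, so
\[
\dot\Psi=\ip d{\dot y}=-d^TRd-\ip{g^*}d-\ip{a^*}{y^-}\le0 .
\]
In particular $d$ is bounded. On the closed cone $\{d\mid d_i\ge0\text{ for }i\notin\cA\}$, both $d^TRd$ and $\ip{g^*}d$ are non-negative. By uniqueness of $a^*$ they vanish together only at $0$. By compactness of the unit sphere, their sum is at least $\epsilon\min(\|d\|,\|d\|^2)$ for some $\epsilon>0$. Hence $\dot\Psi\le-\epsilon'\Psi$ for some $\epsilon'>0$, and $\int_0^\infty\|T_\lambda(u)-a^*\|<\infty$. Together with \eqref{eq:count}, this proves the last claim.
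\end{proof}

\section{Minima and Saddle Points}\label{app:saddle}

We prove Theorem~\ref{thm:min}. Spike times are Borel functions of the initial state, so the sets below are measurable. By Theorem~\ref{thm:count}, every trajectory satisfies $n(t)=\kappa ta^*+O(1)$ for one of the finitely many $a^*\in\cF$. We may therefore treat each $a^*$ separately.

Suppose first that $a^*$ is a local minimum. Then $R_{\cA\cA}$ is positive definite. The subnetwork $\cA$ has a single fixed point, so from every initial state it has bounded currents and $n_\cA=\kappa ta^*_\cA+O(1)$. If only these neurons fire, \eqref{eq:cons} gives $\int_0^ty_j=-\kappa tg_j^*+O(1)$ for $j\notin\cA$, which is bounded above. So whatever the other initial coordinates are, no neuron outside $\cA$ ever fires once the potentials $v_j(0)$, $j\notin\cA$, are sufficiently negative. By Fubini's theorem the basin has positive measure.

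Now suppose that $a^*$ is not a local minimum. Then $R_{\cA\cA}$ is invertible and has a negative eigenvalue. In Steps 1 and 2, vectors and matrices are restricted to $\cA$ unless we say otherwise. Constants depend only on $W$ and $a^*$, and not on $\kappa\ge1$ or the trajectory.

\medskip
\emph{Step 1: there is $C_*$ such that every trajectory with limit $\kappa a^*$ eventually satisfies $\|y-\kappa a^*\|_\infty\le C_*$.}

After the last spike outside $\cA$, the outside counts enter \eqref{eq:cons} as constants. Since $R$ is invertible and $c=Ra^*$, we can choose a constant vector $e_0$ such that, with $e=m-\kappa ta^*-e_0$, Equation~\eqref{eq:key} becomes
\begin{equation}\label{eq:local}
q+\dot q=\dot e+Re-W\theta .
\end{equation}
Put $\psi=\kappa\ip{a^*}q$ and $V=\frac12e^TRe+\psi$. Note that $\|q\|\le C\psi$. Take the inner product of \eqref{eq:local} with $\dot e=\dot m-\kappa a^*$ and use \eqref{eq:compl}. This gives
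\[
\dot V=-\|\dot e\|^2-\psi+\ip{W\theta}{\dot e}.
\]
Let $G_k=\int_k^{k+1}(\|\dot e\|^2+\psi)$. Then
\begin{equation}\label{eq:G}
V(k+1)-V(k)\le C_2-G_k/2,
\end{equation}
and the oscillation of $V$ on $[k,k+1]$ is at most $C(1+G_k)$.

Let $\chi$ be a translate of a fixed smooth bump function, supported in $[k,k+1]$ and with integral $1$. By \eqref{eq:local},
\[
R\int\chi e=\int(\chi-\dot\chi)q-\int\chi\dot e+W\int\chi\theta .
\]
The oscillation of $e$ on $[k,k+1]$ is at most $\sqrt{G_k}$, so $\|e\|\le C(1+G_k)$ there. Also $\psi\le G_k$ at some point of the interval. With the bound on the oscillation of $V$, we obtain
\begin{equation}\label{eq:supG}
\|e\|+|V|+\psi\le C(1+G_k)^2\qquad\text{on }[k,k+1].
\end{equation}

Call $k$ calm if $G_k\le2C_2+2$. At every other $k$, $V$ drops by at least $1$. Since $e$ is bounded along the trajectory and $\psi\ge0$, $V$ is bounded below, so there are infinitely many calm times. At these, $|V|\le C$ by \eqref{eq:supG}. Summing \eqref{eq:G} between consecutive calm times shows that $G_k\le C$ for all $k$ after the first calm time. By \eqref{eq:supG}, $e$ and $q$ are then bounded by a constant. Finally, \eqref{eq:local} gives $y-\kappa a^*=\dot e-\dot q=q-Re+W\theta$, which proves the claim.

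\medskip
Take $\kappa$ so large that $\rho_i:=\kappa a_i^*\ge\max(2C_*,1)$ on $\cA$. Let $\cS\subset\R^{2N}$ be the set of states of the full network such that $v_\cA\in[0,1)^\cA$, no neuron outside $\cA$ ever fires, and $\|y_\cA-\rho\|_\infty\le C_*$ at all later times. Every trajectory with limit $\kappa a^*$ eventually enters $\cS$ and stays there. Indeed, by Step 1 the currents on $\cA$ are eventually positive, so these potentials remain non-negative after their next reset.

\medskip
\emph{Step 2: for large $\kappa$, the set $\cS$ has measure zero.}

Consider two trajectories that start in $\cS$ with the same value of $v+y$, and mark the second by a prime. Both have $\rho_i/2\le\dot U_i\le2\rho_i$, $n=\lfloor U\rfloor$ and $\theta=U-\lfloor U\rfloor$. By \eqref{eq:cons}, the difference $\delta=U-U'$ satisfies
\begin{equation}\label{eq:delta}
\dot\delta=-R\delta+W(\theta-\theta').
\end{equation}
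Let $\bar\delta$ be the maximum of $\|\delta\|$ on $J=[k,k+1]$. On $J$,
\[
|\lfloor U_i\rfloor-\lfloor U'_i\rfloor|\le\lfloor U_i+\bar\delta\rfloor-\lfloor U_i-\bar\delta\rfloor .
\]
The right side is a $1$-periodic function of $U_i$ with mean $2\bar\delta$. Changing variables from $t$ to $U_i$, its integral over $J$ is at most $(2/\rho_i)(2\rho_i+1)\,2\bar\delta\le12\bar\delta$. Consequently
\[
\int_J\big(\|\theta-\theta'\|+\|\dot\delta\|\big)\le C\bar\delta .
\]

Let $\Theta$ be a primitive of $r\mapsto r-\lfloor r\rfloor-\frac12$. It is $\frac12$-Lipschitz, and
\[
\rho_i(\theta_i-\theta_i')=\frac d{dt}\big[\Theta(U_i)-\Theta(U_i')\big]
-(\theta_i-\theta_i')(y_i-\rho_i)-(\theta_i'-\tfrac12)\dot\delta_i .
\]
Hence $\|\int_k^t(\theta-\theta')\|\le C\bar\delta/\kappa$ for $t\in J$. By \eqref{eq:delta} and Gronwall's inequality, $\|\delta(t)-e^{-(t-k)R}\delta(k)\|\le C\bar\delta/\kappa$ on $J$. For large $\kappa$ this gives first $\bar\delta\le C\|\delta(k)\|$ and then
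\begin{equation}\label{eq:cone}
\|\delta(k+1)-e^{-R}\delta(k)\|\le\frac C\kappa\|\delta(k)\| .
\end{equation}

Write $\delta=\delta_u+\delta_s$, with components in the negative and positive eigenspaces of $R$. The map $e^{-R}$ expands $\delta_u$ by a factor of at least some $\beta>1$, and it does not expand $\delta_s$. For large $\kappa$, \eqref{eq:cone} shows that the condition $\|\delta_s\|\le\|\delta_u\|$ persists from $k$ to $k+1$, and that under it $\|\delta_u\|$ grows by a factor of at least $(1+\beta)/2$. But $\|\dot\delta\|_\infty=\|y-y'\|_\infty\le2C_*$, so $\delta$ grows at most linearly. Therefore $\delta(0)$ is not an eigenvector of $R$ with negative eigenvalue.

Let $\xi$ be such an eigenvector, extended by zero to $\R^N$. We have shown that every line in $\R^{2N}$ with direction $(\xi,-\xi)$ meets $\cS$ at most once. By Fubini's theorem, $\cS$ has measure zero.

\medskip
\emph{Step 3: the basin has measure zero.}

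Call a spike \emph{ordinary} if a single neuron $i$ fires and $y_i>0$ at that moment. Suppose that all spikes in $[0,t]$ are ordinary and that none occurs at $t$. Nearby initial states then have the same sequence of spikes. Each spike is a transversal arrival at $\{v_i=1\}$, followed by a translation and a departure from $\{v_i=0\}$. The departure is also transversal, since $w_{ii}=0$. So the time-$t$ map is a local diffeomorphism at such initial states. On the set of these states, preimages of null sets are null.

Let $\mathcal N$ be the set of states whose next spike is not ordinary. It lies in the backward orbits, under the spike-free flow, of the sets $\{v_i=v_j=1\}$, $i\ne j$, and $\{v_i=1,\,y_i=0\}$. These have codimension two, so $\mathcal N$ is null. A trajectory with limit $\kappa a^*$ lies in $\cS\cup\mathcal N$ at some rational time that is not a spike time and is preceded only by ordinary spikes. The basin is thus contained in a countable union of null sets. \qed

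\section{The Five-Neuron Network}\label{app:five}

We prove Theorem~\ref{thm:five}. Put $\epsilon=1/50$.

\medskip
\emph{The analog network.} Let $y=u-\lambda\one$ and $f(r)=1-3r^+$. Then
\begin{gather*}
\dot y_1=f(y_5)-y_1,\qquad\dot y_2=f(y_1)-y_2,\qquad\dot y_3=f(y_2)-y_3,\\
\dot y_4=1-y_4-\epsilon y_3^+-(1-\epsilon)y_5^+,\qquad\dot y_5=1-y_5-y_4^+ .
\end{gather*}
Every solution is bounded and satisfies $y_i\le1+O(e^{-t})$. It follows that $y_4^-$ and $y_5^-$ are $O(e^{-t/2})$. With $p=1-y_4-y_5$, we get
\[
\dot y_5=p+O(e^{-t/2}),\qquad\dot p=-2p-\epsilon(y_5-y_3^+)+O(e^{-t/2}).
\]
The function $H=(f\circ f\circ f)^+$ is non-increasing. Since $f$ is $3$-Lipschitz,
\[
|y_3^+-H(y_5)|\le|\dot y_3|+3|\dot y_2|+9|\dot y_1| .
\]
Let $\|\cdot\|_T$ be the norm of $L^2(0,T)$. Differentiating the first equation and applying Young's convolution inequality gives $\|\dot y_1\|_T\le3\|\dot y_5\|_T+C$. In the same way, $\|\dot y_2\|_T\le3\|\dot y_1\|_T+C$ and $\|\dot y_3\|_T\le3\|\dot y_2\|_T+C$. Hence $\|y_3^+-H(y_5)\|_T\le81\|p\|_T+C$.

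Let $\Gamma$ be a primitive of $r\mapsto r-H(r)$. Then
\[
\frac d{dt}\Big(\frac{p^2}2+\epsilon\Gamma(y_5)\Big)=-2p^2+\epsilon p\,\big(y_3^+-H(y_5)\big)+O(e^{-t/2}).
\]
Integrating gives $(2-81\epsilon)\|p\|_T^2\le C(1+\|p\|_T)$, with $C$ independent of $T$. Since $81\epsilon<2$, the functions $p,\dot y_5,\dot y_1,\dot y_2,\dot y_3$ lie in $L^2(0,\infty)$. They are uniformly continuous, so they tend to zero. As $\dot p$ is uniformly continuous and $p\to0$, also $\dot p\to0$, and so $\dot y_4\to0$.

Every limit point is therefore an equilibrium with $p=0$ and $y_5=H(y_5)$. Since $H$ is non-increasing, the only solution is $y_5=\frac14$. This forces $y=(\frac14,\frac14,\frac14,\frac34,\frac14)$.

\medskip
\emph{The spiking network.} Here all $O(1)$ terms are bounded by absolute constants, independent of $M$. Since $y\le\one$, consecutive spikes of a neuron are at least one time unit apart, and so $y=O(1)$. Let $\Delta$ denote the increment over an interval of length $\ell$. By \eqref{eq:cons},
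\[
\Delta v=\ell\one-R\,\Delta n+O(1),\qquad\Delta n_i\le\ell+1 .
\]
Neurons $4$ and $5$ each receive total weight $1$. Applying this equation from their most recent reset, or from time $0$, shows that $v_4$ and $v_5$ are $O(1)$. Subtracting their two equations gives $\Delta n_5=\Delta n_3+O(1)$. So for $i=1,2,3$, with indices taken modulo $3$,
\begin{equation}\label{eq:ring}
\Delta v_i=\ell-\Delta n_i-3\Delta n_{i-1}+O(1).
\end{equation}

Suppose that at some time $v_j=-X<0$ and $v_{j+1}=0$. Call the interval from this time to the next spike of $j$ a \emph{stage}. We apply \eqref{eq:ring} to each of the three neurons during the stage.
\begin{itemize}
\item Since $j$ is silent, $v_{j+1}$ stays $O(1)$. Thus $\Delta n_{j+1}=\ell+O(1)$ on every subinterval.
\item Hence $\Delta v_{j+2}=-2\ell-\Delta n_{j+2}+O(1)$. Between two resets of $j+2$ the left side is zero, so $j+2$ fires $O(1)$ times in the stage.
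\item Hence $\Delta v_j=\ell+O(1)$, and the stage has finite length $X+O(1)$.
\end{itemize}
At the end of the stage, $v_j=0$ and $v_{j+2}\le-2X+O(1)$. So a new stage begins, with $j+2$ in place of $j$ and a debt of at least $2X-O(1)$.

The initial state begins a stage with $j=1$ and $X=M$. For large $M$ the stages continue forever, and each is at least $3/2$ times as long as the one before. Each of the neurons $1,2,3$ is silent throughout every third stage and fires at its end. Its inter-spike intervals are therefore unbounded.

Finally, each stage occupies at least a third of the time elapsed at its end. If $a_1(t)$ converged, the ratios $\Delta n_1/\ell$ over the stages would converge too. But they tend to $1$ along the stages with $j=3$ and to $0$ along the others. \qed

\small
\begin{thebibliography}{99}
\bibitem{BDM} D.~Barrett, S.~Den\`eve and C.~Machens. Firing rate predictions in optimal balanced networks. \emph{NIPS}, 2013.
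\bibitem{BEK} A.~Bernard and A.~El Kharroubi. R\'egulations d\'eterministes et stochastiques dans le premier orthant de $\R^n$. \emph{Stochastics Stochastics Rep.}, 34, 1991.
\bibitem{BL} H.~D. Block and S.~A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. \emph{Proc. Amer. Math. Soc.}, 26, 1970.
\bibitem{BDH} M.~Bramson, J.~G. Dai and J.~M. Harrison. Positive recurrence of reflecting Brownian motion in three dimensions. \emph{Ann. Appl. Probab.}, 20:753--783, 2010.
\bibitem{CCL} C.-N. Chou, K.-M. Chung and C.-J. Lu. On the algorithmic power of spiking neural networks. arXiv:1803.10375, 2018.
\bibitem{CG} M.~Cohen and S.~Grossberg. Absolute stability of global pattern formation and parallel memory storage by competitive neural networks. \emph{IEEE Trans. Syst. Man Cybern.}, 13, 1983.
\bibitem{Du} X.~Du, Z.~K. Tian, S.~Li and D.~Zhou. A generalized spiking locally competitive algorithm for multiple optimization problems. \emph{Neurocomputing}, 624:129392, 2025.
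\bibitem{Ermentrout} B.~Ermentrout. Reduction of conductance-based models with slow synapses to neural nets. \emph{Neural Comput.}, 6, 1994.
\bibitem{HSS} R.~Hahnloser, H.~S. Seung and J.-J. Slotine. Permitted and forbidden sets in symmetric threshold-linear networks. \emph{Neural Comput.}, 15, 2003.
\bibitem{Harks} T.~Harks. Polyhedral invariance and quantitative bounds for robust greedy dynamics. arXiv:2609.18342, 2026.
\bibitem{Hopfield} J.~J. Hopfield. Neurons with graded response have collective computational properties like those of two-state neurons. \emph{PNAS}, 81, 1984.
\bibitem{HH} J.~J. Hopfield and A.~V.~M. Herz. Rapid local synchronization of action potentials: toward computation with coupled integrate-and-fire neurons. \emph{PNAS}, 92, 1995.
\bibitem{Hu} T.~Hu, A.~Genkin and D.~Chklovskii. A network of spiking neurons for computing sparse representations in an energy efficient way. arXiv:1210.1530, 2012.
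\bibitem{KMR} F.~Karpelevich, V.~Malyshev and A.~Rybko. Stochastic evolution of neural networks. \emph{Markov Process. Related Fields}, 1, 1995.
\bibitem{LT} T.-H. Lin and P.~T.~P. Tang. Dictionary learning by dynamical neural networks. arXiv:1805.08952, 2018.
\bibitem{MS} D.~Monderer and L.~Shapley. Fictitious play property for games with identical interests. \emph{J. Econom. Theory}, 68, 1996.
\bibitem{Oh} H.~Oh and Y.~Lee. Spiking neural networks incrementally track firing-rate networks. arXiv:2611.27322, 2026.
\bibitem{Prasolov} T.~Prasolov. Stochastic stability of a system of perfect integrate-and-fire inhibitory neurons. arXiv:1809.08878, 2018.
\bibitem{Rozell} C.~Rozell, D.~Johnson, R.~Baraniuk and B.~Olshausen. Sparse coding via thresholding and local competition in neural circuits. \emph{Neural Comput.}, 20, 2008.
\bibitem{Shapero} S.~Shapero, C.~Rozell and P.~Hasler. Configurable hardware integrate and fire neurons for sparse approximation. \emph{Neural Networks}, 45, 2013.
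\bibitem{TLD} P.~T.~P. Tang, T.-H. Lin and M.~Davies. Sparse coding by spiking neural networks: convergence theory and computational results. arXiv:1705.05475, 2017.
\bibitem{Xiao} M.~Xiao, Q.~Meng, Z.~Zhang, Y.~Wang and Z.~Lin. Training feedback spiking neural networks by implicit differentiation on the equilibrium state. arXiv:2109.14247, 2021.
\bibitem{Zhang} X.~Zhang, L.~Yu, G.~Zheng and Y.~C. Eldar. Spiking sparse recovery with non-convex penalties. \emph{IEEE Trans. Signal Process.}, 70, 2022.
\end{thebibliography}

\end{document}
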